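# Fisher consistent quantification by counting alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** CDE-Iterate estimates class prevalences by training cost-sensitive crisp classifiers and counting their predictions on the test set. It is not Fisher consistent under prior probability shift. We show that the counts are nonetheless sufficient, for any number of classes and any hypothesis class, however misspecified. They determine the prevalences whenever the counts together with the true error rates would do so. Accuracy $\varepsilon$ is reached with $O(\varepsilon^{-2/3})$ classifiers, with a constant polynomial in the number of classes, and the exponent is optimal. For large training sets, counting alone is asymptotically at least as efficient as every adjusted count and every calibrated EM estimate that the hypothesis class supports. For two classes, it suffices to randomise the costs in CDE-Iterate.

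## 1 Introduction

**Quantification** is the estimation of the class prevalences in an unlabelled test set (Forman, 2008). The standard assumption is **prior probability shift**: training and test populations share their class-conditional feature distributions. Tasche (2017) proposed that a quantifier should at least be **Fisher consistent**, i.e. exact when it is applied to populations instead of samples.

The established Fisher consistent quantifiers need one of two ingredients.

- *Class-conditional statistics measured on labelled data.* These are used by Adjusted Classify & Count (ACC; Gart and Buck, 1966; Forman, 2008; Lipton et al., 2018), by ratio estimators (Vaz et al., 2019) and by semiparametric moment matching (Tian et al., 2023).
- *Calibrated class probabilities.* These underlie the guarantees for the EM-algorithm (Saerens et al., 2002; Alexandari et al., 2020; Garg et al., 2020; Lecestre, 2025).

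There have been repeated attempts to dispense with both, by training crisp classifiers whose raw counts can be trusted (Xue and Weiss, 2009; Barranquero et al., 2015; Esuli and Sebastiani, 2015). The theory so far is discouraging. Tasche (2016) showed the limitations of a single unadjusted classifier. Xue and Weiss had suggested that their CDE-Iterate, which retrains with costs derived from the previous count, might outperform ACC. Tasche (2017) proved that it can converge to a wrong value even when every retraining returns a Bayes classifier.

This leaves open whether any method that only trains and counts can work, in particular when the Bayes classifiers are out of the learner's reach. We answer this question for learners that minimise the expected cost over an arbitrary hypothesis class $\mathcal H$. The quantifier chooses costs and is told the proportion of test instances flagged by the resulting classifier. It sees nothing else. There are three contributions:

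- **Counts are enough.** One rule, the same for all $\mathcal H$ and all class-conditional distributions, recovers the prevalences whenever the classifiers in $\mathcal H$ can tell different prevalences apart. The counts also determine the error rates that ACC would have to measure (Theorem 4).
- **The number of classifiers needed is of order $\varepsilon^{-2/3}$.** The upper bound is polynomial in the number of classes and is stable under sampling error (Theorem 6). No method achieves a better exponent, and deterministic methods need at least order $\varepsilon^{-1}$ (Theorem 8).
- **No efficiency is lost.** With a large training set, the asymptotic variance is at most the Cramér–Rao bound of *every* statistic whose Bayes classifiers belong to $\mathcal H$ (Theorem 10). The quantifier thus matches the best ACC and the best calibrated EM estimate available within $\mathcal H$, without having to find them. For two classes, this confirms the suggestion of Xue and Weiss once the costs are randomised (Proposition 11).

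Several of the tools are borrowed. Averaging crisp classifiers over costs is the probing reduction of Langford and Zadrozny (2005). The identity in Lemma 3(a) is an envelope theorem (Milgrom and Segal, 2002), and a similar identity underlies the silhouette density estimator of Polonik (1995). For correctly specified models, replacing hard by random assignments is the idea of stochastic EM (Celeux and Diebolt, 1985). The exponent $2/3$ comes from the quadrature of monotone functions (Novak, 1992). We also use Gaussian smoothing (Nesterov and Spokoiny, 2017) and a determinant argument of the kind used for barycentric spanners (Awerbuch and Kleinberg, 2008). To our knowledge, the three results above are new.

The paper is organised as follows:

- Section 2 defines counting quantifiers and proves the basic lemma.
- Section 3 presents the results.
- Section 4 gives three examples, and Section 5 concludes.
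- Appendices A to C contain the longer proofs.

**Notation.**

- $\{1,\dots,K\}$: The classes, $K\ge2$.
- $P_y$: Feature distribution of class $y$. $Q$: Feature distribution of the test set. We write $Qg$ for $\int g\,dQ$.
- $\mathcal S$: Probability vectors in $\mathbb R^K$ with positive entries. The true prevalences are $q\in\mathcal S$, and trial values are $t\in\mathcal S$.
- $\mathcal U$: Vectors in $\mathbb R^K$ whose entries sum to zero.
- $\|\cdot\|$: Euclidean norm, or the associated operator norm. $\mathbf 1=(1,\dots,1)$.

## 2 Counting quantifiers

### 2.1 Cost-sensitive learning

A crisp classifier is a measurable function $h$ from the feature space to $\{0,1\}$. We say that $h$ flags $x$ if $h(x)=1$. Its **rates** are
$$z(h)=(P_1h,\dots,P_Kh)\in[0,1]^K .$$
For $K=2$ these are the true and false positive rates.

A vector $u\in\mathbb R^K$ specifies a weighted binary classification problem. The classes with $u_y>0$ should be flagged, the others should not, and the error rate on class $y$ has cost $|u_y|$. Minimising the total cost is the same as maximising $u\cdot z(h)$.

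**Assumption 1.** *$\mathcal H$ is a set of crisp classifiers that contains the constants and is closed under $h\mapsto1-h$. For each $u\in\mathbb R^K$, the learner returns a classifier $h_u$ that maximises $u\cdot z(h)$ over $\mathcal H$. The map $(u,x)\mapsto h_u(x)$ is measurable.*

Ties may be broken arbitrarily, and $\mathcal H$ need not contain a Bayes classifier. Without loss of generality, $h_{cu}=h_u$ for $c>0$, and $h_u$ is the constant $1$ (respectively $0$) if all entries of $u$ are positive (respectively negative).

Write $z(u)=z(h_u)$ and $V(u)=u\cdot z(u)$. As a maximum of linear functions, $V$ is convex and positively homogeneous, and $z(u)$ is a subgradient of $V$ at $u$. Hence, for $t\in\mathcal S$, the function $\lambda\mapsto t\cdot z(u+\lambda t)$ is non-decreasing and
$$V(u+\lambda_2t)-V(u+\lambda_1t)=\int_{\lambda_1}^{\lambda_2}t\cdot z(u+\lambda t)\,d\lambda .\tag{1}$$
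Moreover, $V(u)=\mathbf 1\cdot u$ if $u\ge0$, and $V(u)=0$ if $u\le0$.

### 2.2 Prior probability shift and Fisher consistency

Under prior probability shift we have $Q=\sum_yq_yP_y$. We call $(P_1,\dots,P_K)$, $\mathcal H$, the learner and $q\in\mathcal S$ together a **model**. The result of Classify & Count with costs $u$ is the **count**
$$C(u)=Qh_u=q\cdot z(u).$$

The **separation** of the model is
$$\min\{V(u):u\in\mathcal U,\ \|u\|=1\}.$$
On $\mathcal U$ we have $V(u)=\max_{h\in\mathcal H}|u\cdot z(h)|$, because $\mathcal H$ is closed under complements. If the separation is zero, some $u\in\mathcal U\setminus\{0\}$ is therefore orthogonal to all $z(h)$. Then $q$ and $q+cu$ give every classifier in $\mathcal H$ the same count, and no adjustment can distinguish them. For $K=2$, positive separation means that some $h\in\mathcal H$ is better than chance.

**Definition 2.** *A **counting quantifier** is a rule that computes an estimate of $q$ from values of the function $C$ alone. It is **Fisher consistent** if it returns $q$ in every model with positive separation.*

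A counting quantifier knows neither the $P_y$ nor $\mathcal H$, and it cannot evaluate a classifier on labelled data. CDE-Iterate is a counting quantifier. ACC is not.

### 2.3 Averaging over costs

For $t\in\mathcal S$ and $u\in\mathcal U$ define
$$g_{t,u}(x)=\int_{\mathbb R}\big(h_{u+\lambda t}(x)-1_{\{\lambda>0\}}\big)\,d\lambda,\qquad m_t(u)=(P_1g_{t,u},\dots,P_Kg_{t,u}),$$
$$I_t(u)=2\int_{\mathbb R}\big(V(u+\lambda t)-\lambda^+\big)\,d\lambda .$$
Let $r\ge\max_y|u_y|/t_y$. Both integrands vanish for $|\lambda|>r$, and $|g_{t,u}|\le r$.

The next lemma shows that $g_{t,u}$ behaves like a likelihood score and $I_t$ like a Fisher information, whatever $\mathcal H$ is.

**Lemma 3.** *Under Assumption 1 the following statements hold.*

*(a) $t\cdot m_t(u)=0$.*

*(b) $I_t$ is convex on $\mathcal U$ and positively homogeneous of degree two. The vector $2m_t(u)$ is a subgradient at $u$, and $u\cdot m_t(u)=I_t(u)$.*

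*(c) $4V(u)^2\le I_t(u)=2\int_{-r}^r\lambda\,\big(1_{\{\lambda>0\}}-t\cdot z(u+\lambda t)\big)\,d\lambda\le r^2$.*

*(d) If a probability measure $Q'$ satisfies $|Q'h-t\cdot z(h)|\le e$ for all $h\in\mathcal H$, then $Q'g_{t,u}^2\le I_t(u)+12\,e\,r^2$.*

**Proof.** The function $c(\lambda)=t\cdot z(u+\lambda t)$ agrees almost everywhere with the distribution function of a random variable $\Lambda$ with values in $[-r,r]$. By (1),
$$\int_{-r}^rc(\lambda)\,d\lambda=V(u+rt)-V(u-rt)=r .$$
This is (a), and it also shows that $\mathrm E\Lambda=0$.

Again by (1), $V(u+\lambda t)=\mathrm E(\lambda-\Lambda)^+$. Therefore
$$I_t(u)=\mathrm E(r-\Lambda)^2-r^2=\mathrm E\Lambda^2,\qquad V(u)=\tfrac12\,\mathrm E|\Lambda| ,\tag{2}$$
which gives (c).

In (b), convexity and homogeneity follow from those of $V$. For $u'\in\mathcal U$ we have
$$V(u'+\lambda t)-V(u+\lambda t)\ \ge\ (u'-u)\cdot\big(z(u+\lambda t)-1_{\{\lambda>0\}}\mathbf 1\big).$$
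Integration over $\lambda$ gives the subgradient inequality. Taking $u'=(1\pm\epsilon)u$ and letting $\epsilon\to0$ gives $u\cdot m_t(u)=I_t(u)$.

For (d), write $Q'g_{t,u}^2$ as a double integral over $[-r,r]^2$ and use
$$Q'(h_{u+\lambda t}h_{u+\lambda't})\le\min\{c(\lambda),c(\lambda')\}+e .$$
Almost everywhere, the integrand is then at most
$$\mathrm E\big[(1_{\{\Lambda\le\lambda\}}-1_{\{\lambda>0\}})(1_{\{\Lambda\le\lambda'\}}-1_{\{\lambda'>0\}})\big]+3e .$$
The double integral of the expectation is $\mathrm E\Lambda^2$. $\Box$

## 3 What counting can achieve

### 3.1 The counts determine the prevalences

For $t\in\mathcal S$ and $u\in\mathcal U$, let
$$G_t(u)=\int_{\mathbb R}\big(C(u+\lambda t)-1_{\{\lambda>0\}}\big)\,d\lambda .$$
This quantity depends on the counts only.

**Theorem 4.** *In every model with positive separation, $q$ is the unique $t\in\mathcal S$ such that $G_t(u)=0$ for all $u\in\mathcal U$. Hence a Fisher consistent counting quantifier exists. The counts also determine the rates: for almost all $u\in\mathbb R^K$,*
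$$z(h_u)=\nabla_u\int_{-\infty}^0C(u+\lambda q)\,d\lambda .$$

**Proof.** By Lemma 3(a),
$$G_t(u)=Qg_{t,u}=(q-t)\cdot m_t(u).\tag{3}$$
Thus $G_q=0$. If $t\ne q$, then Lemma 3(b) and (c) give
$$G_t(q-t)=I_t(q-t)\ge4V(q-t)^2>0 .$$
By (1), the integral in the last claim equals $V(u)$. A convex function is differentiable almost everywhere, and there its gradient is its only subgradient. $\Box$

For Bayes learners, there is essentially only one Fisher consistent counting quantifier. The proof uses the mixture decomposition of Tasche (2014; 2017, Section 4.3).

**Proposition 5.** *Let $f=(f_1,\dots,f_K)$ be densities of the $P_y$ with $\mathbf 1\cdot f>0$, and let $h_u=1_{\{u\cdot f>0\}}$. Let $Q$ be an arbitrary feature distribution under which the $f_y$ are linearly independent. Suppose that $t\in\mathcal S$ solves the likelihood equations $Q\big(f_y/(t\cdot f)\big)=1$ for all $y$. Then every Fisher consistent counting quantifier returns $t$ from the counts $Qh_u$.*

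**Proof.** The measures $dP'_y=\frac{f_y}{t\cdot f}\,dQ$ are linearly independent probability measures with $Q=\sum_yt_yP'_y$. The $h_u$ are Bayes classifiers for them too. So the given counts are those of a model with positive separation and prevalences $t$. $\Box$

With a Bayes learner, every Fisher consistent counting quantifier therefore computes the EM estimate. In particular, it inherits the Fisher consistency of that estimate under 'invariant density ratio'-type shift (Tasche, 2017, Proposition 2).

### 3.2 The number of classifiers

Theorem 4 uses infinitely many counts, and its proof tests $t$ in the unknown direction $q-t$. The next theorem shows that informative costs can be found efficiently from the counts themselves. A count may now be chosen at random and may depend on earlier counts. Each count requires the training of one classifier.

**Theorem 6.** *Let $K\ge2$, $0<\kappa\le1/K$ and $0<\sigma\le1$. There is a number $D\le(K/(\kappa\sigma))^{c}$, with $c$ an absolute constant, such that the following holds. For every $\varepsilon\in(0,1)$, some randomised counting quantifier uses at most $D\varepsilon^{-2/3}$ counts and satisfies*
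$$\big(\mathrm E\|\hat q-q\|^2\big)^{1/2}\le\varepsilon+D\Delta .$$
*This bound holds in every model with $\min_yq_y\ge\kappa$ and separation at least $\sigma$, when the quantifier is given any measurable function $\tilde C$ with $|\tilde C-C|\le\Delta$ in place of $C$. The quantifier need not know $\Delta$, and all entries of $\hat q$ are at least $\kappa$.*

The proof is in Appendix A.

The error term $\Delta$ covers finite samples. Suppose that $\mathcal H$ has VC dimension $d$ and satisfies the usual measurability conditions. For the empirical distribution $Q_n$ of $n$ independent draws from any $Q$,
$$\mathrm E\sup_{h\in\mathcal H}|Q_nh-Qh|\le c_0\sqrt{d/n}\tag{4}$$
with an absolute constant $c_0$ (Devroye and Lugosi, 2001, Chapters 3 and 4).

**Corollary 7.** *Let $\min_yq_y\ge\kappa$ and let the separation be at least $\sigma$. Suppose that the learner minimises the empirical cost on independent training samples with at least $m$ instances per class, and that counts are taken on $n$ independent test instances. Then $D'n^{1/3}$ counts suffice for*
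$$\mathrm E\|\hat q-q\|\le D'\big(\sqrt{d/m}+\sqrt{d/n}\big),$$
*where $D'$ is polynomial in $K/(\kappa\sigma)$.*

**Proof.** Assumption 1 holds for the empirical distributions $\hat P_y$. Let $\Delta_0=\max_y\sup_h|\hat P_yh-P_yh|$.

If $\Delta_0\le\sigma/(2\sqrt K)$, the $\hat P_y$ have separation at least $\sigma/2$. Apply Theorem 6 to them, with $\varepsilon=n^{-1/2}$ and $\Delta=\Delta_0+\sup_h|Q_nh-Qh|$. Otherwise, the error is at most $\sqrt2\le2\sqrt{2K}\,\Delta_0/\sigma$. Now take expectations and use (4). $\Box$

The exponent in Theorem 6 cannot be improved, even for two classes and a Bayes learner.

**Theorem 8.** *Let $K=2$ and $N\ge8$. Consider the models with a Bayes learner, $\min_yq_y\ge1/4$ and separation at least $1/12$. Every counting quantifier that uses at most $N$ counts has root mean squared error at least $N^{-3/2}/256$ in one of these models. This remains true if the counts are taken on a test sample of any size. A deterministic quantifier that uses at most $N$ population counts has error at least $N^{-1}/256$ in one of the models.*

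The proof is in Appendix B. Thus order $n^{1/3}$ classifiers are necessary and sufficient for worst-case error of order $n^{-1/2}$.

### 3.3 Efficiency

We now estimate a linear function $a\cdot q$, for instance a single prevalence. Define
$$v(a)=\sup_{u\in\mathcal U}\big(2\,a\cdot u-I_q(u)\big).$$
By Lemma 3(c), $v(a)$ is finite when the separation is positive.

**Definition 9.** *Let $S$ be a function of the features, with class-conditional densities $f^S=(f_1^S,\dots,f_K^S)$. We say that $\mathcal H$ **covers** $S$ if it contains the classifiers $1_{\{u\cdot f^S(S)>0\}}$ for all $u\in\mathbb R^K$.*

Two cases are of particular interest:

- A $K$-valued classifier $S$ is covered if $1_{\{S\in A\}}\in\mathcal H$ for all sets $A$ of classes. For example, the binary-valued decision trees of a given depth cover all $K$-valued trees of that depth. For $K=2$, every $h\in\mathcal H$ is covered.
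- A calibrated probabilistic classifier, i.e. one with $S_y=\mathrm P[Y=y\mid S]$ in the training population, is covered if $\mathcal H$ contains its linear thresholds $1_{\{u\cdot S>0\}}$.

**Theorem 10.** *Fix $a\in\mathbb R^K$, $\kappa$ and $\sigma$.*

*(a) There are counting quantifiers $\hat a_n$ that use $O(n^{1/3}\log^2n)$ counts, each taken on one of two parts of an independent test sample of size $n$, with the following property. In every model with $\min_yq_y\ge\kappa$, separation at least $\sigma$ and $\mathcal H$ of finite VC dimension,*
$$\limsup_{n\to\infty}\mathrm P\big[\sqrt n\,|\hat a_n-a\cdot q|>x\big]\le\mathrm P\big[\sqrt{v(a)}\,|Z|>x\big]\quad\text{for all }x>0,$$
*where $Z$ is standard normal. This remains true for the empirical learner of Corollary 7 if $m/n\to\infty$.*

*(b) If $\mathcal H$ covers $S$, then $v(a)$ is at most the Cramér–Rao bound for estimating $a\cdot q$ from one observation of $S$, with the $P_y$ known. If $\mathcal H$ contains the Bayes classifiers, $v(a)$ equals the Cramér–Rao bound for the full feature vector.*

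**Proof.** Part (a) is proved in Appendix C.

For (b), the likelihood score of $S$ in direction $u\in\mathcal U$ is $\psi_u=u\cdot f^S(S)\,/\,q\cdot f^S(S)$. It has mean zero under $Q$, and the Cramér–Rao bound is $\sup_{u\in\mathcal U}(2a\cdot u-Q\psi_u^2)$. Since $\mathcal H$ covers $S$,
$$V(u+\lambda q)\ge Q(\lambda+\psi_u)^+ .$$
The calculation in (2), with $\Lambda=-\psi_u$, gives $I_q(u)\ge Q\psi_u^2$. If $S$ is the full feature vector, both inequalities are equalities. $\Box$

ACC with known rates is unbiased, so its variance is at least the Cramér–Rao bound of its classifier. The EM estimate based on a calibrated $S$ is the maximum likelihood estimate from $S$, and the same bound is its asymptotic variance (see Tasche, 2021, for $K=2$). Theorem 10 matches all these competitors at once.

### 3.4 Two classes: CDE-Iterate with random costs

For $K=2$, a much simpler procedure is Fisher consistent and achieves the bound of Theorem 10. In this subsection, $t$ and $q$ denote prevalences of class 1, the positive class.

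**CDE-Iterate with random costs**

1. Choose $t_0\in(0,1)$.
2. Given $t=t_k$ and $s\in(0,1)$, train a classifier with cost $t(1-s)$ on the false negative rate and cost $(1-t)s$ on the false positive rate.
3. Let $t_{k+1}$ be its count, averaged over uniformly distributed $s$:
$$t_{k+1}=F(t_k),\qquad F(t)=\int_0^1C\big(t(1-s),\,-(1-t)s\big)\,ds .$$

The original CDE-Iterate uses the single value $s=1/2$.

Let $\beta(t)\le1$ be the difference between the true and false positive rates of the classifiers in step 2, averaged over $s$.

**Proposition 11.** *Let $K=2$ and let the separation be $\sigma>0$.*

*(a) $F(t)=t+\beta(t)(q-t)$ and $\beta(t)\ge8\sigma^2t(1-t)$. Hence $t_k\to q$ monotonically and geometrically, from every starting value.*

*(b) Let $\kappa<q<1-\kappa$, and let $F_n$ be $F$ computed from the counts on $n$ independent test instances. With probability tending to one, $F_n$ has a fixed point in $[\kappa,1-\kappa]$. For any such fixed point $\hat q_n$, the error $\sqrt n(\hat q_n-q)$ is asymptotically normal with mean zero and variance at most $q(1-q)/\beta(q)=v((1,0))$. In particular, this variance is at most that of ACC with any classifier in $\mathcal H$.*

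**Proof.** (a) Put $u=t(1-t)(1,-1)$ and $\lambda=t-s$. Then
$$u+\lambda\,(t,1-t)=\big(t(1-s),-(1-t)s\big),$$
so that $G_t(u)=F(t)-t$. The two entries of $m_t(u)$ differ by $\beta(t)$, and (3) gives the formula for $F$. By Lemma 3,
$$t(1-t)\beta(t)=I_t(u)\ge4\sigma^2\|u\|^2=8\sigma^2t^2(1-t)^2 .$$
Finally, $t_{k+1}-q=(1-\beta(t_k))(t_k-q)$, and all $t_k$ lie between $t_0$ and $q$.

(b) Let $w$ be the logistic density. Substituting $\operatorname{logit}s=\theta+\operatorname{logit}t$ gives
$$F(t)=\int C(1,-e^\theta)\,w(\theta+\operatorname{logit}t)\,d\theta .$$
The same representation holds for $F_n$ and for $\beta$, so $\beta$ is continuous.

On $[\kappa,1-\kappa]$, the kernel and its derivative in $t$ are bounded by a multiple of $w(\theta)$. Each sample count has expected absolute error at most $n^{-1/2}$. Hence $F_n-F$ and its derivative are $O_P(n^{-1/2})$, uniformly on this interval. With probability tending to one, a fixed point exists by the intermediate value theorem.

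Any fixed point satisfies $\beta(\hat q_n)(\hat q_n-q)=(F_n-F)(\hat q_n)$. Therefore $\hat q_n-q=O_P(n^{-1/2})$, and then
$$\hat q_n-q=\frac{(Q_n-Q)\,g_{q,u}}{\beta(q)}+o_P(n^{-1/2}),\qquad u=q(1-q)(1,-1).$$
By Lemma 3(d) with $e=0$, the variance of $g_{q,u}$ is at most $I_q(u)=q(1-q)\beta(q)$. The value of $v((1,0))$ follows from the homogeneity of $I_q$. The comparison with ACC is Theorem 10(b). $\Box$

**Inexact learners.** Suppose that the classifier from $\mathcal H$ returned in step 2 misses the minimal cost by $R(s)$, and let $\bar R=\int_0^1R(s)\,ds$. Then the formula for $F$ in (a) still holds up to an error of $\sqrt{2\bar R}$, with $\beta$ referring to the returned classifiers.

To see this, let $\phi(s)=V(t(1-s),-(1-t)s)$, and let $\tilde c(s)$ be the count that the returned classifier would have at prevalence $t$. For every $\eta>0$,
$$\phi(s)-\phi(s+\eta)-R(s)\ \le\ \eta\,\tilde c(s)\ \le\ \phi(s-\eta)-\phi(s)+R(s).$$
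We have $\phi(s)\ge(t-s)^+$, with equality outside $(0,1)$. Integration gives $|\int_0^1\tilde c(s)\,ds-t|\le\eta/2+\bar R/\eta$. Optimising over $\eta$ proves the claim.

## 4 Examples

### 4.1 Binormal model, Bayes learner

Tasche (2017, Table 1) considered two normal distributions with unit variance and means 0 and 2. For true prevalences 0.1 and 0.3, CDE-Iterate converges to 0.0121 and 0.2389.

With random costs, the classifier in step 2 flags $x$ if the posterior probability of the positive class under prevalence $t$ exceeds $s$. Averaging over $s$ returns that posterior probability. Hence $F$ is the EM step, and the limits are 0.1 and 0.3.

### 4.2 Two binary features, misspecified learner

Let $x_1$ and $x_2$ be binary features that are independent given the class. Their success probabilities are $(0.5,0.9)$ in the positive class and $(0.1,0.5)$ in the negative class. Let $\mathcal H$ consist of the classifiers that use at most one feature. It lacks the Bayes classifiers $\min(x_1,x_2)$ and $\max(x_1,x_2)$.

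For $q=0.3$, the only possible counts are $0$, $0.22$, $0.38$, $0.62$, $0.78$ and $1$. So CDE-Iterate cannot be right, whereas the iteration with random costs converges to $0.3$.

For $t=q=1/2$, the learner returns $1$, $x_2$, $x_1$ and $0$ on the four intervals of $s$ separated by $1/6$, $1/2$ and $5/6$. Hence $\beta=4/15$, and $g_{q,u}$ equals $(x_1+x_2)/3$ up to a constant. The asymptotic variances are:

| Method | Asymptotic variance |
|---|---|
| Best ACC in $\mathcal H$, with exact rates | $21/16$ |
| Bound of Proposition 11 | $15/16$ |
| CDE-Iterate with random costs | $25/32$ |

### 4.3 Three classes, class weights only

The obvious multi-class version of CDE-Iterate would train $K$-valued classifiers $S$ that maximise a weighted accuracy $\sum_yc_yP_y[S=y]$. No use of such counts can be Fisher consistent for all hypothesis classes.

Let the feature space be $\{1,2,3\}$, and let the hypothesis class consist of the identity and the three constants. Consider two models, in which the $P_y$ are the rows of
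$$\begin{pmatrix}1/2&1/4&1/4\\1/4&1/2&1/4\\1/4&1/4&1/2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1/2&1/4&1/4\\2/9&1/2&5/18\\2/9&5/18&1/2\end{pmatrix},$$
with prevalences $(1/3,1/3,1/3)$ and $(0.4,0.3,0.3)$ respectively.

Both matrices are invertible, so ACC works in both models. The diagonals agree, so the same learner is optimal in both. Since $Q$ is uniform in both, all counts agree. This is why Section 2 lets the quantifier group the classes into binary problems.

## 5 Conclusions

The failure of CDE-Iterate is due to its choice of costs. A learner that minimises cost reveals its error rates through the way its counts respond to the costs. Consequently, quantification needs neither measured error rates nor calibrated probabilities, even if the hypothesis class is misspecified. The price is repeated training: of order $n^{1/3}$ classifiers in the worst case, for a test set of size $n$.

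The results have three limitations. They treat cost minimisation as an available operation, although it is computationally hard for many hypothesis classes, and inexact minimisation has been analysed only for two classes. The efficiency statements require a training set that is large relative to the test set. Finally, the polynomial in Theorem 6 has not been optimised and is too large for direct use, so the two-class iteration is the natural candidate for applications.

## Appendix A: Proof of Theorem 6

We first adapt the quadrature rate of Novak (1992) to functions that are only nearly monotone.

**Lemma 12.** *For every integer $N\ge1$ there is a randomised rule that evaluates a bounded measurable function $\tilde f$ on $(0,1)$ at most $9N$ times and is unbiased for $\int_0^1\tilde f$. If $|\tilde f-f|\le e$ for some non-decreasing $f$ with values in $[0,1]$, its variance is at most $3N^{-3}+8e^2/N$.*

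**Proof.** Put $f(0)=0$ and $f(1)=1$, and give the points $0$ and $1$ the labels $y_0=0$ and $y_1=1$. Starting from $[0,1]$, bisect a cell $[a,b]$ whenever
$$b-a>1/N\qquad\text{or}\qquad(b-a)(y_b-y_a)>N^{-2}.$$
Label its midpoint with the value of $\tilde f$ there, clipped to $[y_a,y_b]$. By induction, the labels are non-decreasing and within $e$ of $f$.

At depth $k$, at most $2^k$ cells are bisected. If $2^k\ge N$, fewer than $N^22^{-k}$ are bisected, because the label increments sum to at most one. So there are at most $4N$ bisections and at most $5N$ final cells.

Evaluate $\tilde f$ at an independent uniform point in each final cell, and add the values weighted by the cell lengths. This is unbiased. On a final cell, $\tilde f$ lies in $[y_a-2e,\,y_b+2e]$. The variance is therefore at most
$$\tfrac14\sum(b-a)^2(y_b-y_a+4e)^2\le\frac{5N}{2N^4}+\frac{8e^2}N .\qquad\Box$$

The quantifier improves a trial value $t$ in rounds, staying in the set $\mathcal S_\kappa=\{t\in\mathcal S:\min_yt_y\ge\kappa\}$. Write $\delta=q-t$. The idea is that each cost direction either yields a vector pointing towards $q$, or reveals the rates of the associated classifiers. Revealed rates show which direction to try next.

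**Constants.** Let $J$ be the smallest positive integer with $2^J>\big(8(1+JK)/\sigma^2\big)^{K-1}$. Then $J=O(K\log(K/\sigma))$. Put
$$\rho=\frac\sigma{4K},\quad L=\frac{2\sqrt K}{\kappa\rho},\quad\eta=\frac\sigma{\sqrt{32J}},\quad\mu=\frac{\eta^2}{8L},\quad M=\Big\lceil\frac{32JL^2}{\eta^2}\Big\rceil,\quad A=72KJ^2L^2 .$$
All these numbers and their reciprocals are bounded by polynomials in $K/(\kappa\sigma)$. We may assume $L\Delta\le\eta/4$, since otherwise the theorem follows from $\|\hat q-q\|\le\sqrt2$.

**Step 1: What one direction reveals.** Let $\xi$ be standard normal in $\mathbb R^K$, and let $W(u)=\mathrm EV(u+\rho\xi)$. The function $W$ is smooth and convex, with
$$\nabla W(u)=\mathrm E\,z(u+\rho\xi)=\rho^{-1}\mathrm E[V(u+\rho\xi)\,\xi],\qquad\nabla^2W(u)=\rho^{-1}\mathrm E[\xi\,z(u+\rho\xi)^\top].$$
Let $u\in\mathcal U$ be a unit vector. By convexity and Jensen's inequality,
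$$u\cdot\nabla W(u)\ge W(u)-W(0)\ge\sigma-\rho K=\tfrac34\sigma .\tag{5}$$

Write $u'=u+\rho\xi$ and $r=\|u'\|/\kappa$. Then
$$\rho^{-2}\,\mathrm E\big[r^2\|\xi\|^2\big]=\frac{K+\rho^2K(K+2)}{\kappa^2\rho^2}\le L^2 .\tag{6}$$

Define the positive semidefinite matrix
$$B(u)=\int_{\mathbb R}\nabla^2W(u+\lambda t)\,d\lambda=\rho^{-1}\mathrm E\Big[\xi\int_{\mathbb R}\big(z(u'+\lambda t)-1_{\{\lambda>0\}}\mathbf 1\big)^\top d\lambda\Big].$$
The last integrand vanishes for $|\lambda|>r$, which justifies the exchange of integrals. The entries of the inner integral are bounded by $r$, so $\|B(u)\|\le\rho^{-1}(K\,\mathrm Er^2)^{1/2}\le L$. As $\lambda$ runs through $\mathbb R$, the vector $\nabla W(u+\lambda t)$ moves from $0$ to $\mathbf 1$. Hence $t^\top B(u)\,t=1$.

Since $C=t\cdot z+\delta\cdot z$, equation (1) gives
$$G^-(u'):=\int_{-r}^0C(u'+\lambda t)\,d\lambda=V(u')+\int_{-\infty}^0\delta\cdot z(u'+\lambda t)\,d\lambda,$$
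$$G(u'):=\int_{-r}^rC(u'+\lambda t)\,d\lambda-r-\mathbf 1\cdot u'=\int_{\mathbb R}\delta\cdot z(u'+\lambda t)\,d\lambda .$$
Multiply by $\xi/\rho$ and take expectations:
$$\zeta(u):=\rho^{-1}\mathrm E[G^-(u')\,\xi]=\nabla W(u)+\int_{-\infty}^0\nabla^2W(u+\lambda t)\,\delta\,d\lambda,$$
$$\rho^{-1}\mathrm E[G(u')\,\xi]=B(u)\,\delta .\tag{7}$$

For any vector $w$, the Cauchy–Schwarz inequality gives
$$\Big(\int_{-\infty}^0w^\top\nabla^2W(u+\lambda t)\,\delta\,d\lambda\Big)^2\le\big(w^\top B(u)w\big)\big(\delta^\top B(u)\delta\big).$$
Taking for $w$ first an arbitrary unit vector and then $t$, we obtain
$$\|\zeta(u)-\nabla W(u)\|^2\le L\,\delta^\top B(u)\delta,\qquad\big(\delta\cdot\nabla W(u)\big)^2\le\delta^\top B(u)\delta .\tag{8}$$

**Step 2: Choosing the directions.** Let $\Gamma_0$ be $\sigma^2/8$ times the identity on $\mathcal U$. For $j=1,\dots,J$, do the following.

1. Let $u_j\in\mathcal U$ be a unit eigenvector of $\Gamma_{j-1}$ for its smallest eigenvalue.
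2. Estimate $\zeta(u_j)$ by the average of $M$ independent copies of $r\,\tilde C(u'+\lambda t)\,\xi/\rho$, where $u'=u_j+\rho\xi$ and $\lambda$ is uniform on $[-r,0]$.
3. Clip the entries of the estimate to $[0,1]$ and project the result orthogonally onto $\mathcal U$. Call it $b_j$, and put $\Gamma_j=\Gamma_{j-1}+b_jb_j^\top$.

Let $B=\sum_jB(u_j)$. We claim that, given $t$,
$$\mathrm E[\delta^\top B\delta]\ge\tfrac12\mu\|\delta\|^2 .\tag{9}$$

By (6), each average has bias at most $L\Delta\le\eta/4$. By (6) and Chebyshev's inequality, with probability at least $1/2$ all $J$ averages are within $\eta/4$ of their conditional means. Since $B$ is always positive semidefinite, it suffices to show that $\delta^\top B\delta\ge\mu\|\delta\|^2$ on this event.

If $\delta^\top B\delta\ge\eta^2/(4L)$, this holds because $\|\delta\|^2\le2$.

Otherwise, (8) shows that every average is within $\eta$ of $\nabla W(u_j)\in[0,1]^K$. Clipping preserves this. By (5), $u_j\cdot b_j\ge\sigma/2$.

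Suppose that the smallest eigenvalue of $\Gamma_J$ were at most $\sigma^2/4$. Then the same would hold for every $\Gamma_{j-1}$, and
$$\frac{\det\Gamma_j}{\det\Gamma_{j-1}}=1+b_j^\top\Gamma_{j-1}^{-1}b_j\ge1+\frac{(u_j\cdot b_j)^2}{\sigma^2/4}\ge2 .$$
As $\|b_j\|^2\le K$, this would give $2^J(\sigma^2/8)^{K-1}\le\det\Gamma_J\le(1+JK)^{K-1}$, contrary to the choice of $J$.

Hence $\sum_j(\delta\cdot b_j)^2\ge\sigma^2\|\delta\|^2/8$. By (8),
$$\delta^\top B\delta\ge\sum_j\big(\delta\cdot\nabla W(u_j)\big)^2\ge\tfrac12\sum_j(\delta\cdot b_j)^2-J\eta^2\|\delta\|^2\ge\frac{\sigma^2}{32}\|\delta\|^2\ge\mu\|\delta\|^2 .$$
This proves (9).

**Step 3: The update.** For each $j$, draw a new $\xi_j$ and put $u'=u_j+\rho\xi_j$. Compute an estimate $\hat G_j$ of $G(u')$ by applying Lemma 12 to $\lambda\mapsto\tilde C(u'+\lambda t)$ on $[-r,r]$.

This function is within $e=\sqrt K\|\delta\|+\Delta$ of the non-decreasing function $t\cdot z(u'+\lambda t)$, whose integral is $r+\mathbf 1\cdot u'$. Given $u'$, the estimate $\hat G_j$ therefore has bias at most $2r\Delta$ and second moment at most $4r^2(9e^2+3N^{-3})$.

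Put $\gamma=\rho^{-1}\sum_j\hat G_j\xi_j$. By (6) and (7), given $t$ and the $u_j$,
$$\|\mathrm E\gamma-B\delta\|\le2JL\Delta,\qquad\mathrm E\|\gamma\|^2\le A\big(\|\delta\|^2+\Delta^2+N^{-3}\big).$$

Let $\alpha=\mu/(4A)$, and let the next trial value $t'$ be the Euclidean projection of $t+\alpha\gamma$ onto $\mathcal S_\kappa$. Since $q\in\mathcal S_\kappa$, we have $\|q-t'\|\le\|\delta-\alpha\gamma\|$. Use (9) and the inequality $4JL\Delta\|\delta\|\le\mu\|\delta\|^2/4+A\Delta^2/\mu$. With $\theta=\alpha\mu/2$, this gives
$$\mathrm E\big[\|q-t'\|^2\,\big|\,t\big]\le(1-\theta)\|\delta\|^2+\theta\,\frac{3A}{\mu^2}\Delta^2+\frac\theta2N^{-3}.$$

**Step 4: Iteration.** Start from any $t_0\in\mathcal S_\kappa$, and use $N_k=\lceil(1-\theta/2)^{-k/3}\rceil$ in round $k=0,1,\dots$. By induction,
$$\mathrm E\|q-t_k\|^2\le2(1-\theta/2)^k+3A\Delta^2/\mu^2 .$$
Stop at the first $k$ with $2(1-\theta/2)^k\le\varepsilon^2$. Round $k$ uses at most $J(M+9N_k)$ counts. Summing the geometric series gives $O(JM\theta^{-1}\varepsilon^{-2/3})$ counts in total. $\Box$

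## Appendix B: Proof of Theorem 8

The argument transfers the standard lower bound for integrating monotone functions (Novak, 1992) to quantification, by the decomposition used in Proposition 5.

**The models.** For $\omega\in\{-1,1\}^{2N}$, let $Q_\omega$ be uniform on the points
$$x_i=\frac{i-\frac12+\frac{\omega_i}4}{2N},\qquad i=1,\dots,2N .$$
For $t\in[1/4,3/4]$, put $p_t(x)=tx+(1-t)(1-x)$ and $\psi(x,t)=(2x-1)/p_t(x)$. Then
$$|2x-1|\le|\psi|\le4,\qquad\partial_t\psi=-\psi^2,\qquad\partial_x\psi=p_t^{-2}\ge1 .$$

For $N\ge8$ we have $Q_\omega(2x-1)^2\ge1/4$. So the function $t\mapsto Q_\omega\psi(\cdot,t)$ has slope between $-16$ and $-1/4$. At $t=1/2$ its absolute value is at most $1/(2N)\le1/16$. It therefore has a unique root $q(\omega)\in[1/4,3/4]$.

Define
$$dP_1=\frac{x}{p_{q(\omega)}(x)}\,dQ_\omega,\qquad dP_2=\frac{1-x}{p_{q(\omega)}(x)}\,dQ_\omega .$$
These measures have equal mass and satisfy $q(\omega)P_1+(1-q(\omega))P_2=Q_\omega$. Hence they are probability measures.

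For every $\omega$, the classifiers $h_u=1_{\{u_1x+u_2(1-x)>0\}}$ are Bayes classifiers. The separation is $Q_\omega|\psi(\cdot,q(\omega))|/(2\sqrt2)\ge1/(8\sqrt2)>1/12$.

**The bounds.** Each $h_u$ is the indicator of a half-line, so its count depends on at most one sign $\omega_i$. Give that sign to the quantifier. After $N$ counts, at least $N$ signs remain unknown.

Changing one sign from $-1$ to $1$ raises $Q_\omega\psi(\cdot,t)$ by at least $1/(8N^2)$ for every $t$. It therefore raises $q(\omega)$ by at least $1/(128N^2)$.

For a deterministic quantifier, set all unknown signs first to $-1$ and then to $1$. The observed counts are the same, while the prevalences differ by at least $1/(128N)$. This proves the deterministic bound.

For a randomised quantifier, draw $\omega$ uniformly. Condition on the quantifier's internal randomness and on the revealed signs. The other signs are then independent and uniform, and each has covariance at least $1/(256N^2)$ with $q(\omega)$. By Bessel's inequality, the conditional variance of $q(\omega)$ is at least $N/(256N^2)^2$. This proves the randomised bound.

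Finally, sample counts of half-lines can be simulated from their population counts by successive binomial splitting. A quantifier that uses sample counts is thus a special case of a randomised quantifier that uses population counts. $\Box$

## Appendix C: Proof of Theorem 10(a)

Let $\hat P_y$ be the distributions for which the learner is optimal: either the $P_y$ themselves or the empirical training distributions. By (4), in both cases
$$\Delta_0=\max_y\sup_h|\hat P_yh-P_yh|=o_P(n^{-1/2}).$$
In this appendix, $z$, $V$, $m_t$ and $I_t$ refer to the $\hat P_y$, while $I_q^*$ refers to the $P_y$. With probability tending to one, the $\hat P_y$ have separation at least $\sigma/2$, and we work on this event.

Put $\ell=\log n$. Split the test sample into a first part of size $\lceil n/\ell\rceil$ and the remainder. Denote their empirical distributions by $Q^{(1)}$ and $Q^{(2)}$.

**Step 1: A pilot estimate.** Apply Theorem 6 to the counts under $Q^{(1)}$, with $\varepsilon=n^{-1/2}$. This uses $O(n^{1/3})$ counts and yields $t\in\mathcal S_\kappa$.

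Let $\delta=q-t$. Let $e$ be the supremum of $|Q'h-t\cdot z(h)|$ over $h\in\mathcal H$ and $Q'\in\{Q,Q^{(1)},Q^{(2)}\}$. By (4) and Theorem 6,
$$\|\delta\|+e=O_P\big(\sqrt{\ell/n}\big).\tag{10}$$

**Step 2: Choosing the costs.** Let $\xi$ be standard normal in $\mathcal U$, and let $\Pi$ be the orthogonal projection onto $\mathcal U$. Consider the convex function
$$\Phi(u)=\mathrm E_\xi\,I_t(u+\xi/\ell)-2\,a\cdot u,\qquad u\in\mathcal U .$$
By Lemma 3(b),
$$\nabla\Phi(u)=2\,\Pi\big(\mathrm E_\xi\,m_t(u+\xi/\ell)-a\big).$$

By Lemma 3(c), $\sigma^2\|u\|^2\le I_t(u)\le\|u\|^2/\kappa^2$. So $\Phi$ attains its minimum in a ball whose radius $R$ depends only on $K,\kappa,\sigma$ and $a$. The entries of $m_t(u)$ are bounded by $\|u\|/\kappa$. On the ball of radius $R+1$, the gradient of $\Phi$ is therefore $O(1)$. By Gaussian integration by parts, its Hessian there is $O(\ell)$.

Values of $\Phi$ can be estimated from counts. In the integral of Lemma 3(c), draw $\xi$ and a uniform $\lambda$, and replace $t\cdot z$ by the count under $Q^{(1)}$. One such draw has variance $O(1)$ and bias $O(e)$.

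Average $\lceil\ell^{3K+4}\rceil$ draws at each of the $O(\ell^{3K-3})$ points of an $\ell^{-3}$-net of the ball of radius $R$. By Chebyshev's inequality and (10), with probability tending to one all averages have error $O(\ell^{-3})$. Let $\hat u$ be the net point with the smallest estimated value. Then
$$\Phi(\hat u)-\min\Phi=O_P(\ell^{-3}).\tag{11}$$
By the Hessian bound, a gradient step from $\hat u$ would lower $\Phi$ by at least a constant times $\|\nabla\Phi(\hat u)\|^2/\ell$. Hence $\nabla\Phi(\hat u)=O_P(1/\ell)$.

**Step 3: The estimate.** Draw $u_i=\hat u+\xi_i/\ell$ independently for $i=1,\dots,M$, where $M=\lceil\ell^2\rceil$. Let $g$ be the average of the $g_{t,u_i}$, and let $\bar m$ be the average of the $m_t(u_i)$. By Step 2,
$$\Pi(\bar m-a)=O_P(1/\ell).$$
Moreover, $\sup|g|=O_P(1)$. By Lemma 3(a) and (10),
$$Qg=\delta\cdot\bar m+O_P(\Delta_0)=a\cdot\delta+o_P(n^{-1/2}).$$

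Each $Q^{(2)}g_{t,u_i}$ is an integral of counts under $Q^{(2)}$. Estimate these integrals independently by Lemma 12 with $N=\lceil n^{1/3}\rceil$. This uses $O(n^{1/3}\ell^2)$ counts. Given the data and the $u_i$, the average of the estimates is unbiased for $Q^{(2)}g$, with variance
$$O_P\big((N^{-3}+e^2/N)/M\big)=o_P(1/n).$$

Let $\hat a_n$ be $a\cdot t$ plus this average. Then
$$\hat a_n-a\cdot q=(Q^{(2)}-Q)\,g+o_P(n^{-1/2}).\tag{12}$$

**Step 4: The variance.** By Jensen's inequality and Lemma 3(d),
$$Qg^2\le\frac1M\sum_iI_t(u_i)+o_P(1)=I_t(\hat u)+o_P(1).$$

The integrands defining $I_t(u)$ and $I^*_q(u)$ vanish for $|\lambda|>\|u\|/\kappa$. They differ by at most $\|u+\lambda t\|_1\Delta_0+|\lambda|\,\|\delta\|_1$. Hence, uniformly on bounded sets and in probability,
$$I_t(u)\to I_q^*(u)\qquad\text{and}\qquad\Phi(u)\to I^*_q(u)-2a\cdot u .$$
By (11), the distance from $\hat u$ to the set of minimisers of the last function tends to zero in probability. By homogeneity, every minimiser $u^*$ satisfies $I_q^*(u^*)=a\cdot u^*=v(a)$. Thus
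$$\mathrm{Var}_Q(g)\le v(a)+o_P(1).$$

The function $g$ is independent of the second part of the sample, which has size $n(1-o(1))$, and $\sup|g|=O_P(1)$. The Lindeberg central limit theorem, applied to (12) conditionally on $g$, gives the claimed bound. $\Box$
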